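# Low-Degree Unlearning Cannot Improve Pattern Stability in Dense Hopfield Models with Weak Synaptic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlearning modifies the Hebbian couplings of an associative memory without access to the stored patterns. In pairwise networks it reduces the number of unstable bits. We prove that, for a broad class of procedures, this benefit disappears in dense networks. Let each of $N$ neurons take part in exactly $M\ge N^{1+\kappa}$ interactions of bounded order. Store $P=O(M)$ random patterns, with Gaussian synaptic noise of relative size $N^{-c}$, where $c>0$ is an explicit constant. Whenever the Hebbian error count $U_0$ is at least $\log^2N$, every rule whose local fields are polynomials of degree at most $N^c$ in the couplings leaves at least $(1-o(1))U_0$ unstable bits with high probability. No locality, symmetry or normalization of the rule is assumed. For the fully connected $p$-body model with $p\ge3$, the best error-free capacity in this class is therefore the Hebbian one, $N^{p-1}/(2\,p!\log N)$. For that model the bound also covers Nokura's exact unlearning rule at high temperature, with polynomially bounded strength and a superpolynomially small stability margin. The degree restriction is essential: in the same model, an unrestricted rule has a vanishing fraction of errors at every fixed load $P/M$.

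## I. INTRODUCTION

The Hopfield model stores patterns by adding their outer products into a coupling matrix [1]. Its performance is limited by the crosstalk between patterns. With $N$ neurons, approximate retrieval is predicted up to about $0.138N$ patterns [2], while all patterns are exact fixed points only up to about $N/(4\log N)$ [3].

Unlearning reduces this crosstalk after the patterns have been discarded [4,5]. The network generates its own configurations and weakens the couplings that support them. Several versions give large gains in capacity [6,7]. Nokura proposed subtracting the high-temperature spin correlations [8], and Takeuchi, Takahashi and Kabashima analyzed the resulting $J'$ model by the replica method [9]. At optimal strength and high temperature, the new couplings are proportional to $(2+\alpha)J-J^2$, where $\alpha$ is the load. Thus a polynomial of degree two in the Hebbian couplings already improves on Hebb's rule.

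Reference [9] closes by proposing an extension to higher-order interactions. There is much to gain in such dense networks [10–12]. With $M$ synapses per neuron, Hebb's rule stores of order $M/\log N$ patterns exactly, whereas couplings designed from the patterns themselves can store of order $M$. The question is whether unlearning can recover any of this difference.

We show that low-degree procedures recover none of it, to leading order. We consider networks of bounded interaction order with $M\ge N^{1+\kappa}$ synapses at every neuron, $P=O(M)$ random patterns, and a vanishing amount of Gaussian noise on the couplings. The results are as follows.

1. Among rules of degree at most $N^c$ in the couplings, Hebb's rule asymptotically minimizes the number of unstable bits, provided that its own error count is at least $\log^2N$ (Theorem 1). This determines the optimal error-free capacity of the class, including its constant.
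2. Up to a margin $e^{-\log^2N}$, the bound covers two nonpolynomial procedures with polynomially bounded parameters (Theorem 2). One is the exact $J'$ rule of the fully connected $p$-body model at sufficiently high temperature. The other is iterated unlearning with graded neurons, under bounds on its sequential length and on the neuronal inputs.
3. The conclusion fails for the pairwise network, where $M=N-1$. It also fails in fully connected dense networks if the degree is unrestricted (Theorem 3). The couplings therefore contain the information needed to remove almost all errors, but low-degree rules cannot use it.

The closest earlier results come from average-case complexity. Wein showed that low-degree polynomials cannot estimate, in mean square, a distinguished component of a random order-$p$ tensor whose rank is polynomially larger than $N^{p/2}$ [13]. Our problem differs because the rule is given all bits of a pattern but one. Estimation is then possible, and we need its exact error rate, down to probabilities of order $N^{-p}$. The crosstalk cannot simply be replaced by Gaussian noise, since low-degree tests distinguish the two at these loads [13,14].

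Diakonikolas, Kane, Liu and Pittas proved testing lower bounds against signs of arbitrary low-degree polynomials for non-Gaussian component analysis [15]. From their work, and from that of Kane [16] and Kelley and Meka [17], we take the ideas of smoothing a sign through the derivatives of the polynomial and expanding along a random direction. We combine these with a cavity argument that exchanges the signal of one pattern for an exponential tilt of all the others.

Section II defines the model and the class of rules. Section III develops the cavity argument, and Sec. IV states the theorems and proves the main one. Section V discusses their scope. The proofs of Theorems 2 and 3 are in the appendices.

## II. MODEL SETUP

### A. Dense Hopfield model

Fix an integer $p\ge3$ and constants $\kappa>0$ and $A\ge1$. The synapses form a family $\mathcal E$ of nonempty subsets of $\{1,\dots,N\}$, each of size at most $p$. Every neuron belongs to exactly $M$ of them, and
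$$M\ge N^{1+\kappa}. \tag{1}$$
Write $n=|\mathcal E|$, so that $n\le NM\le N^p$. The *fully connected $p$-body model* consists of all sets of size $p$. It has $M=\binom{N-1}{p-1}$ and satisfies (1) for any $\kappa<p-2$ and large $N$.

For a configuration $S$, put $S_I=\prod_{i\in I}S_i$ and $X(S)=(S_I)_{I\in\mathcal E}$. Let $\xi^1,\dots,\xi^P$ be independent and uniform on $\{\pm1\}^N$, with load $\alpha=P/M\le A$. The couplings are
$$J=\frac YM,\qquad Y=\sum_{\mu=1}^PX(\xi^\mu)+\sigma G, \tag{2}$$
where $G$ is an independent standard Gaussian vector and
$$\sigma=N^{-c}\sqrt P,\qquad c=\frac{\kappa}{5(p+10)}. \tag{3}$$
The noise is smaller than a typical coupling by the factor $N^{-c}$. The Hebbian local field is
$$h_i(S)=\sum_{I\ni i}J_IS_{I\setminus i}. \tag{4}$$

### B. Blind rules

An unlearning procedure sees the couplings but not the patterns. We keep only this feature and a bound on the degree.

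**Definition.** A *blind rule of degree $d$* assigns to every neuron $i$ and every state $S_{-i}$ of the other neurons a real polynomial $f_{i,S_{-i}}(Y)$ of degree at most $d$. The polynomials may be random, independently of the patterns and of $G$. The bit $(i,\mu)$ is *unstable* if
$$\xi_i^\mu\, f_{i,\xi^\mu_{-i}}(Y)\le0 .$$
The number of unstable bits is denoted by $U(f)$.

The dependence on $S_{-i}$ and the sizes of the coefficients are arbitrary. In particular, the new network may be asymmetric and may have interactions of any order. Truncated high-temperature expansions and their iterates are included as long as their total degree is at most $d$. Rational rules are also included, because $f/g$ and $fg$ have the same sign.

Self-couplings offer no way around a bound on $U$. Suppose that a rule depending also on $S_i$ fixes every pattern and restores any single flipped spin when that spin is updated. Freezing its argument $S_i$ at $+1$ gives a blind rule with $U=0$.

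Let $Z$ be standard normal and let $Q(x)=\Pr(Z>x)$. The signal-to-noise estimate of the Hebbian error count is
$$U_0=NP\,Q(\alpha^{-1/2}). \tag{5}$$

Throughout, $N$ is large. Constants $C$ may depend on fixed parameters, but not on $N$, on the rule, or on the point at which a function is evaluated. An event holds *with high probability* if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-q})$ for every fixed $q$. The norm of a tensor is its Frobenius norm.

## III. CAVITY ANALYSIS

In this section we assume $(C\log N)^{-1}\le\alpha\le A$. Table I lists the scales that we use.

**Table I.** Scales in the proof.

| Symbol | Value | Role |
|---|---|---|
| $B$ | $N^c$ | degree bound, with $\sigma=\sqrt P/B$ |
| $\lambda$ | $\sigma/B^5$ | scale on which signs are smoothed |
| $\rho$ | $n^{1/4}/\sqrt P$ | size of the nonlinear response to a pattern |
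| $\delta$ | $\sqrt{BM}/P$ | bound on the tilt of one pattern |

We have $\rho\le C\sqrt{\log N}\,(N/M)^{1/4}$ and $M\ge B^{65}$. Hence
$$\rho\le B^{-p-10},\qquad P\delta^2=B/\alpha,\qquad \delta+P\delta^3\le B^{-4},\qquad\lambda\to\infty. \tag{6}$$
The first inequality is the essential use of the density condition (1).

### A. Moments of a random pattern

Let $\zeta$ be uniform on $\{\pm1\}^N$ and write $X=X(\zeta)$. The coordinates of $X$ are centered and orthonormal. The hypercontractive inequality [18, Theorem 9.21] states that a polynomial $g(\zeta)$ of degree at most $m$ satisfies
$$\|g\|_{L^q}\le(q-1)^{m/2}\|g\|_{L^2}\qquad(q\ge2).$$
It extends to vector-valued polynomials by Minkowski's inequality. In particular,
$$|u\cdot X|\le\sqrt{BM}=P\delta\quad\text{w.o.p., for each } u \text{ with } \|u\|\le2\sqrt M. \tag{7}$$

Let $n_j(H)$ count the tuples $(I_1,\dots,I_j)\in\mathcal E^j$ whose symmetric difference is $H$. With $e(\zeta)=\sum_{I\in\mathcal E}\zeta_I$,
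$$n_j(H)=\mathbb E[\zeta_He(\zeta)^j]\le(j^{p/2}\sqrt n)^j .$$
Let $\Theta$ be a tensor of order $j$, possibly with vector entries. Group the terms of $\Theta[X^{\otimes j}]$ by their symmetric difference. Cauchy–Schwarz bounds its second moment by $\max_Hn_j(H)\,\|\Theta\|^2$, and hypercontractivity gives
$$\big\|\Theta[X^{\otimes j}]\big\|_{L^q}\le\big(q^{p/2}j^{p/4}n^{1/4}\big)^j\|\Theta\|. \tag{8}$$

We also need a bound at individual neurons. Put $m_j(i)=\sum_{H\in\mathcal E,\,H\ni i}n_j(H)$. For fixed $j$,
$$\sum_im_j(i)\le p\,\mathbb E\,e(\zeta)^{j+1}\le CNM\,n^{(j-1)/2}.$$
Let $k_0=\lceil p/c\rceil$. We call neuron $i$ *regular* if
$$m_j(i)\le BM\,n^{(j-1)/2}\qquad\text{for all }2\le j<k_0. \tag{9}$$
By Markov's inequality, all but $O(N/B)$ neurons are regular.

### B. Smoothing the sign

For a nonzero polynomial $f$ of degree $d\le B$, define
$$V(x)=\big(\lambda^k\nabla^kf(x)\big)_{0\le k\le d},\qquad F(x)=\frac{f(x)}{\|V(x)\|}.$$
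The denominator never vanishes, because the top derivative is a nonzero constant. We call $F$ the *soft sign* of $f$. For $f=0$ we put $F=0$, and we use the convention $\operatorname{sgn}0=0$. Differentiation shifts the components of $V$, so
$$\|\nabla^jV(x)\|\le\lambda^{-j}\|V(x)\|\qquad\text{for every }x\text{ and }j. \tag{10}$$

**Lemma 1.** For every $x$, we have $\mathbb E\,|F-\operatorname{sgn}f|(x+\sigma G)\le C/B$.

*Proof.* We use Lemma 1.6 of Kelley and Meka [17]. For a polynomial $g$ of degree $d$ and a standard Gaussian vector $G$, with probability at least $1-\varepsilon$,
$$\|\nabla^kg(G)\|\le \frac{Cd^3}{\varepsilon}\|\nabla^{k-1}g(G)\|\qquad\text{for all }1\le k\le d,$$
where $C$ is absolute. Apply this to $g(z)=f(x+\sigma z)$ with $\varepsilon=1/B$. On the resulting event, $\lambda^k\|\nabla^kf\|\le(C/B)^k|f|$ for all $k$, so $\|V\|\le(1+C/B)|f|$. Off this event, the error is at most one. ∎

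Fix $r\ge1$ and define the even function
$$\chi(y)=(2\cosh ry)^{-1/r},\qquad 2^{-1/r}e^{-|y|}\le\chi(y)\le e^{-|y|}\quad(y\in\mathbb R). \tag{11}$$
In the strip $|\operatorname{Im}y|\le1/r$ we have $\operatorname{Re}\cosh ry>1/2$. Thus $\chi$ is holomorphic there, with modulus at most one.

A *test function* $\Psi$ is a product of at most two soft signs and at most two factors $\chi(v\cdot x/P)$ with $\|v\|^2=M$. It is smooth and $|\Psi|\le1$. Its Gaussian average is
$$\bar\Psi(x)=\mathbb E\,\Psi(x+\sigma G).$$
Parseval's identity for Hermite polynomials gives $\sum_j\sigma^{2j}\|\nabla^j\bar\Psi(x)\|^2/j!=\mathbb E\,\Psi(x+\sigma G)^2$. Therefore
$$\|\nabla^j\bar\Psi(x)\|\le\sqrt{j!}\,\sigma^{-j}. \tag{12}$$

The vector $X$ is much longer than $\sigma$. Nevertheless, test functions can be expanded along it.

**Lemma 2.** For every fixed $k\ge1$, every test function $\Psi$ and every $x$,
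$$\mathbb E\,\Big|\Psi(x+X)-\sum_{j<k}\frac1{j!}\nabla^j\Psi(x)[X^{\otimes j}]\Big|\le CB^{-3k}.$$
The same bound holds for $\bar\Psi$.

*Proof.* Suppose that a real vector $z$ and a radius $R$ satisfy
$$\sum_{j\ge1}R^j\big\|\nabla^jV(x)[z^{\otimes j}]\big\|\le\frac{\|V(x)\|}{10},\qquad\frac{R\,|v\cdot z|}P\le\frac1r \tag{13}$$
for each $V$ and $v$ occurring in $\Psi$. For complex $|t|\le R$ we then have $\|V(x+tz)-V(x)\|\le\|V(x)\|/10$. The sum of the squares of the components of $V(x+tz)$ lies within $0.21\|V(x)\|^2$ of $\|V(x)\|^2$, so it has a holomorphic square root. Each soft sign thus extends to the disc with modulus at most $1.1/\sqrt{0.79}<2$. Consequently, $t\mapsto\Psi(x+tz)$ is holomorphic on $|t|<R$ and bounded by $4$.

By (6) and (10), every unit vector satisfies (13) with $R=1$. Cauchy's estimate gives
$$|\nabla^j\Psi(x)[z^{\otimes j}]|\le4\,j!\,\|z\|^j\qquad\text{for all }x,z. \tag{14}$$

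Now take $z=X$ and $R=B^3$. Only $j\le B$ contributes to the sum in (13). By (8) and (10), its $L^q$ norm is at most
$$\|V(x)\|\sum_{j\ge1}\big(q^{p/2}B^{9+p/4}\rho\big)^j\le\frac{C_q}B\|V(x)\|$$
for every fixed $q$. Together with (7), this shows that (13) holds w.o.p. On that event, the Taylor remainder at $t=1$ is at most $8B^{-3k}$. Off it, (14) bounds the remainder by a power of $N$.

Finally, replace $x$ by $x+\sigma G$ and average. The bound (14) permits differentiation under the expectation. ∎

### C. Response to a single pattern

A *site vector at $i$* is a vector in $[-1,1]^{\mathcal E}$ supported on the synapses containing $i$.

**Lemma 3.** Let $u$ be a site vector at a regular neuron. For every test function $\Psi$ and every $x$,
$$\mathbb E\big[(u\cdot X)\,\bar\Psi(x+X)\big]=u\cdot\nabla\bar\Psi(x)+O(B^{-2}).$$

*Proof.* Apply Lemma 2 with $k=k_0$. Since $|u\cdot X|\le M$, the remainder contributes at most $CMB^{-3k_0}\le B^{-2}$. The term $j=0$ vanishes, and the term $j=1$ equals $u\cdot\nabla\bar\Psi(x)$. For $j\ge2$ the term is
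$$\frac1{j!}\sum_{I_1,\dots,I_j}u_{I_1\triangle\cdots\triangle I_j}\,\partial_{I_1}\cdots\partial_{I_j}\bar\Psi(x),$$
where $u_H=0$ for $H\notin\mathcal E$. By Cauchy–Schwarz, (9) and (12), its absolute value is at most
$$\sigma^{-j}\sqrt{m_j(i)}\le B^{3/2}\alpha^{-1/2}(B\rho)^{j-1}\le B^{-2}.$$
There are fewer than $k_0$ such terms. ∎

### D. Exchanging the signal for a tilt

Let $u$ be a sum of at most two site vectors. Let $W$ be a sum of $P'\in\{P-1,P-2\}$ independent copies of $X$. For $0\le t\le1$, let $\mathbb E_t$ denote expectation after the law of each copy is reweighted in proportion to $e^{-t\,u\cdot X/P}$. The copies remain independent.

The weight $e^{-t\,u\cdot X/P}$ is always at most $e^{2/\alpha}\le N^C$. Hence the exceptional event in (7) is negligible under the tilted law too. Taylor expansion gives
$$\mathbb E\,e^{-t\,u\cdot X/P}=1+\frac{t^2\|u\|^2}{2P^2}+O(\delta^3).$$
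It follows that the tilted density of one copy equals
$$1-t\,u\cdot X/P+O(\delta^2)=1+O(\delta)\qquad\text{w.o.p.}, \tag{15}$$
and that
$$\mathbb E\,e^{-u\cdot W/P}=e^{\|u\|^2/(2P)}\big(1+O(B^{-2})\big). \tag{16}$$

**Lemma 4.** Let $u$ be a sum of at most two site vectors at regular neurons. For every test function $\Psi$ and every $x_0$,
$$\mathbb E_1\bar\Psi(x_0+W+u)=\mathbb E\,\bar\Psi(x_0+W)+O(1/B).$$

*Proof.* Put $\phi(t)=\mathbb E_t\bar\Psi(x_0+W+tu)$. Separate one copy by writing $W=W'+X$, and set $x=x_0+W'+tu$. By exchangeability, $\phi'(t)$ is the average over $W'$ of
$$\mathbb E_t\big[u\cdot\nabla\bar\Psi(x+X)\big]-\frac{P'}P\operatorname{Cov}_t\big(u\cdot X,\bar\Psi(x+X)\big). \tag{17}$$
We show that both terms are close to $u\cdot\nabla\bar\Psi(x)$, uniformly in $x$.

For the first term, Gaussian integration by parts gives
$$u\cdot\nabla\bar\Psi(x)=\sigma^{-1}\mathbb E[(u\cdot G)\Psi(x+\sigma G)].$$
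By (15) and Lemma 2 with $k=1$, replacing $x$ by $x+X$ changes this on average by at most $C\sigma^{-1}\|u\|B^{-3}\le C\alpha^{-1/2}B^{-2}$.

For the second term, put $D=\bar\Psi(x+X)-\bar\Psi(x)$. Lemma 2 gives $\mathbb E|D|\le CB^{-3}$. By (7) and (15),
$$|\mathbb E_t[u\cdot X]|\le CP\delta^2,\qquad\big|\mathbb E_t[(u\cdot X)D]-\mathbb E[(u\cdot X)D]\big|\le CP\delta^2B^{-3}.$$
The covariance therefore equals $\mathbb E[(u\cdot X)D]+O(\alpha^{-1}B^{-2})$. Lemma 3 identifies this expectation with $u\cdot\nabla\bar\Psi(x)$, up to $O(B^{-2})$.

By (12), replacing $P'/P$ by one costs $O(B\alpha^{-1/2}/P)$. Hence (17) is $O(B^{-2}\log N)$. Integrating over $t$ proves the lemma. ∎

## IV. PERFORMANCE ANALYSIS

### A. Number of unstable bits

**Theorem 1.** Consider the model (1)–(3) with $\alpha\le A$ and $U_0\ge\log^2N$. For every $\varepsilon>0$,
$$\sup_f\ \Pr\big(U(f)<(1-\varepsilon)U_0\big)\longrightarrow0,$$
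where the supremum is over all blind rules of degree at most $N^c$. For Hebb's rule, $U/U_0\to1$ in probability.

The lower bound also holds for any larger noise level, since a randomized rule can add the extra noise itself.

The proof assigns a weight to each bit according to its Hebbian field. We show that every low-degree rule errs on about half of the total weight.

*Proof.* The hypotheses imply $1/\alpha\le2\log(NP)\le C\log N$, so Sec. III applies. By conditioning, we may take the rule to be deterministic.

For a bit $a=(i,\mu)$, let $s_a=\xi_i^\mu$, and let $v_a$ be the site vector at $i$ with entries $\xi^\mu_{I\setminus i}$. Let $f_a=f_{i,\xi^\mu_{-i}}$, with soft sign $F_a$. Neither $v_a$ nor the function $F_a$ depends on $s_a$. Define
$$\Delta_a=\frac{s_a\,v_a\cdot Y}P,\qquad w_a=e^{-\Delta_a}\chi\Big(\frac{v_a\cdot Y}P\Big).$$
Thus $\Delta_a=\xi_i^\mu h_i(\xi^\mu)/\alpha$, and $0\le w_a\le\min(1,e^{-\Delta_a})$. Put
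$$\omega=e^{-1/(2\alpha)},\qquad\theta=\mathbb E\,\chi(Z/\sqrt\alpha).$$
The identity $\omega\,\mathbb Ee^{-|Z|/\sqrt\alpha}=2Q(\alpha^{-1/2})$ and (11) give
$$\tfrac12NP\omega\theta\ge2^{-1/r}U_0,\qquad\theta\ge\frac1{C\sqrt{\log N}}. \tag{18}$$
Since $\omega\ge N^{-C}$, we may discard the complements of w.o.p. events in the moment computations below.

*Step 1: Change of measure.* Let $a=(i,\mu)$ and $b=(j,\nu)$ with $\mu\ne\nu$. Write
$$Y=x_0+u+W+\sigma G,\qquad u=s_av_a+s_bv_b.$$
Here $W$ contains the other $P-2$ patterns, and $x_0$ depends only on $\xi^\mu_{-i}$ and $\xi^\nu_{-j}$.

By (7), the quantities $v_a\cdot X(\xi^\nu)$, $v_b\cdot X(\xi^\mu)$ and $v_a\cdot v_b$ are $O(P\delta)$ w.o.p., simultaneously for all four values of $(s_a,s_b)$. On this event,
$$u\cdot(x_0+u)=2M+O(P\delta),\qquad\|u\|^2=2M+O(P\delta).$$
Moreover, $\Delta_a+\Delta_b=u\cdot Y/P$, and the noise term $\sigma u\cdot G/P$ has standard deviation $O(\sqrt{\log N}/B)$. For every function $g$ bounded by a constant, (16) now gives
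$$\mathbb E\big[e^{-\Delta_a-\Delta_b}g(Y)\,\big|\,\xi^\mu,\xi^\nu\big]=\omega^2\Big\{\mathbb E_1\,g(x_0+u+W+\sigma G)+O(B^{-1/2})\Big\}. \tag{19}$$
For a single bit the same formula holds with $u=s_av_a$, with $P-1$ patterns in $W$, and with prefactor $\omega$.

*Step 2: Moments of the weights.* Under $\mathbb E_1$, (15) shows that $(\Delta_a,\Delta_b)$ has mean $O(1/B)$ and covariance matrix $\alpha^{-1}\mathrm{Id}+O(1/B)$. The third absolute moments of the contributions of the patterns in $W$ sum to $O(P\delta^3)$. Replace these contributions one at a time by Gaussians, as in Lindeberg's argument. For any fixed $\psi$ that is bounded together with its first three derivatives, we obtain
$$\begin{aligned}\mathbb E\big[e^{-\Delta_a}\psi(\Delta_a)\big]&=\omega\big\{\mathbb E\psi(Z/\sqrt\alpha)+O(B^{-1/2})\big\},\\ \mathbb E\big[e^{-\Delta_a-\Delta_b}\psi(\Delta_a)\psi(\Delta_b)\big]&=\omega^2\big\{[\mathbb E\psi(Z/\sqrt\alpha)]^2+O(B^{-1/2})\big\}.\end{aligned} \tag{20}$$
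These formulas hold at all neurons. Taking $\psi=\chi$ yields
$$\mathbb Ew_a=(1+o(1))\,\omega\theta,\qquad\mathbb Ew_aw_b=(1+o(1))\,\omega^2\theta^2. \tag{21}$$

*Step 3: The weighted outputs are nearly orthogonal.* Suppose in addition that $i$ and $j$ are regular. Apply (19) to the test function
$$\Psi(x)=F_a(x)F_b(x)\,\chi(v_a\cdot x/P)\,\chi(v_b\cdot x/P).$$
By Lemma 4, the right side of (19) equals $\omega^2\{\mathbb E\bar\Psi(x_0+W)+O(B^{-1/2})\}$. Its main term does not depend on $s_a$ or $s_b$. Multiplying by $s_as_b$ and averaging therefore gives
$$\mathbb E\big[w_as_aF_a(Y)\;w_bs_bF_b(Y)\big]=O(\omega^2B^{-1/2}). \tag{22}$$

*Step 4: Two bits of the same pattern.* Let $a=(i,\mu)$ and $b=(j,\mu)$, with $i=j$ allowed. Let $M_{ij}$ be the number of synapses containing both neurons. Now $u\cdot X(\xi^\mu)=2M$ and $\|u\|^2=2M+2M_{ij}$, so (16) gives
$$\mathbb Ew_aw_b\le\mathbb Ee^{-\Delta_a-\Delta_b}\le C\omega^2e^{M_{ij}/P}.$$
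Since $\sum_jM_{ij}\le pM$, at most $p/\alpha\le C\log N$ indices $j$ have $M_{ij}>P$. For these we use $\mathbb Ew_aw_b\le\mathbb Ew_a\le C\omega$. The sum of $\mathbb Ew_aw_b$ over all same-pattern pairs is thus at most
$$CNP\,(N\omega^2+\omega\log N)=o\big((NP\omega\theta)^2\big). \tag{23}$$
The last step uses (18) and $U_0\ge\log^2N$.

*Step 5: Counting errors.* Sum over the bits at regular neurons to define
$$\Sigma_0=\sum_aw_a,\qquad\Sigma_1=\sum_aw_as_aF_a(Y),\qquad\Sigma_2=\sum_aw_a\,|F_a-\operatorname{sgn}f_a|(Y).$$
Equations (21)–(23) and Chebyshev's inequality give
$$\frac{\Sigma_0}{NP\omega\theta}\to1,\qquad\frac{\Sigma_1}{NP\omega\theta}\to0\qquad\text{in probability.}$$

Let $\Delta_a^0$ be $\Delta_a$ without its Gaussian part. Then $w_a\le e^{1-\Delta_a^0}$ w.o.p., and $\mathbb Ee^{-\Delta_a^0}\le C\omega$ by (16). Conditioning on all patterns and applying Lemma 1 gives $\mathbb E\Sigma_2\le CNP\omega/B=o(NP\omega\theta)$.

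The quantity $\frac12w_a(1-s_a\operatorname{sgn}f_a(Y))$ vanishes for a stable bit and is at most one otherwise. Hence, with high probability,
$$U(f)\ge\tfrac12(\Sigma_0-\Sigma_1-\Sigma_2)\ge\big(2^{-1/r}-o(1)\big)U_0.$$
All estimates are uniform in $f$. Choosing $r$ large proves the lower bound.

*Step 6: Hebb's rule.* Fix $0<\varepsilon<1$. In (20), choose $\psi$ with
$$e^y\mathbf 1_{y\le0}\le\psi(y)\le e^y\mathbf 1_{y\le\varepsilon}.$$
We have $\mathbb E[e^{Z/\sqrt\alpha};Z\le0]=Q(\alpha^{-1/2})/\omega\ge\sqrt\alpha/C$, and the interval $0<y\le\varepsilon$ adds at most $C\varepsilon\sqrt\alpha$. Thus
$$\Pr(\Delta_a\le0)\le(1+C\varepsilon+o(1))\,Q(\alpha^{-1/2}).$$
Since $\varepsilon$ is arbitrary, $\mathbb EU\le(1+o(1))U_0$. Hebb's rule has degree one, so the lower bound applies to it too. Together these imply $U/U_0\to1$ in probability. ∎

### B. Error-free capacity

**Corollary.** In the model (1)–(3), let $P=\lfloor aP_*\rfloor$ with fixed $a>0$ and
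$$P_*=\frac M{2\log(NM)}.$$
If $a<1$, Hebb's rule has no unstable bit with high probability. If $a>1$, every blind rule of degree at most $N^c$ has an unstable bit with high probability.

*Proof.* Here $\omega=(NM)^{-1/a+o(1)}$. For $a<1$, (16) gives $\mathbb EU\le NP\,\mathbb Ee^{-\Delta_{(1,1)}}\le CNP\omega\to0$. For $a>1$, $U_0$ grows as a power of $N$, and Theorem 1 applies. ∎

For the fully connected $p$-body model, $P_*\sim N^{p-1}/(2\,p!\log N)$. The Hebbian capacity is classical [11]. The new statement is that no rule in the class exceeds it by a constant factor greater than one.

### C. Unlearning procedures

We next consider two procedures that are not polynomial. For new couplings $J'$, let $h'_i$ be the field (4), and put
$$U'=\#\big\{(i,\mu):\ \xi_i^\mu h'_i(\xi^\mu)\le\tau\big\},\qquad\tau=e^{-\log^2N}.$$
The Hebbian signal equals one in these units, so the margin $\tau$ is smaller than the signal by more than any power of $N$.

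*Thermal unlearning* is the higher-order form of the rule in Refs. [8,9]:
$$J'_I=J_I-\epsilon\langle S_I\rangle_\gamma. \tag{24}$$
The bracket is the exact average with weight $\exp(\gamma\sum_IJ_IS_I)$.

*Iterated unlearning with graded neurons* consists of $K\ge1$ rounds. In round $k$, any number of dreams start from states in $[-1,1]^N$. Each performs $L\ge1$ synchronous steps with the current couplings:
$$S_i\leftarrow\tanh\big(\beta_kh_i(S)+\text{noise}\big). \tag{25}$$
The initial states and the noise are independent of the patterns and of $G$. The couplings are then replaced by $a_kJ-\epsilon_k\overline{X(S)}$, where the bar averages over the final states of the dreams.

**Theorem 2.** Assume the hypotheses of Theorem 1, and fix $\varepsilon>0$.

(a) In the fully connected $p$-body model there is $\gamma_0=\gamma_0(p,A)>0$ with the following property. For deterministic $0\le\gamma\le\gamma_0$ and $|\epsilon|\le N^A$, the rule (24) satisfies $U'\ge(1-\varepsilon)U_0$ with high probability.

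(b) Let $\beta_k,a_k,\epsilon_k$ be deterministic, with absolute values at most $N^A$. Let $\Gamma\ge1$ satisfy $(\Gamma\log^4N)^{KL}\le N^c$, and let $\Omega$ be the event that every argument of $\tanh$ in (25) lies in $[-\Gamma,\Gamma]$. Then
$$\Pr\big(\Omega\cap\{U'<(1-\varepsilon)U_0\}\big)\to0.$$

The proof is in Appendix A. All parameters may depend on $N$. In particular, part (a) allows $\epsilon$ to be tuned so as to cancel the linear term of the high-temperature expansion, which is the source of the gain in Refs. [8,9]. With polylogarithmic $\Gamma$, part (b) allows $KL$ of order $\log N/\log\log N$.

### D. Role of the density and degree conditions

*Density.* Theorem 1 fails for the fully connected pairwise model, where $M=N-1$. To see this, fix $\alpha>0$ and use the off-diagonal part of $(2+\alpha)J-J^2$, first without noise.

Let $\mathsf K$ be the $P\times P$ overlap matrix of the patterns with neuron $i$ removed, normalized by $M$. The field at $\xi^1$ is
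$$\sum_\nu b_\nu\xi_i^\nu,\qquad b_\nu=\big[(2+2\alpha)\mathsf K-\mathsf K^2\big]_{1\nu}.$$
The coefficients are independent of the signs $\xi_i^\nu$. By the entrywise Marchenko–Pastur law [19], the entries of $\mathsf K^k$ converge uniformly in probability to those of a multiple of the identity. For $k=1,2,3,4$ the multiples are
$$1,\qquad1+\alpha,\qquad1+3\alpha+\alpha^2,\qquad1+6\alpha+6\alpha^2+\alpha^3.$$
Therefore $b_1\to1+\alpha$, $\sum_{\nu\ne1}b_\nu^2\to\alpha^2(1+\alpha)$ and $\max_{\nu\ne1}|b_\nu|\to0$. By the central limit theorem, the expected fraction of unstable bits tends to
$$Q\big(\sqrt{\alpha^{-1}+\alpha^{-2}}\big)<Q\big(\sqrt{\alpha^{-1}}\big).$$
This is the value given by Nokura's signal-to-noise analysis [8]. Vanishing relative noise changes the couplings by $o(1)$ in operator norm and does not affect the limit. Thus the exponent one in (1) cannot be lowered.

*Degree.* The conclusion also fails without a bound on the degree.

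**Theorem 3.** Consider the fully connected $p$-body model with $p\ge3$, the noise (3), and $P=\lfloor\alpha M\rfloor$ for any fixed $\alpha>0$. There are measurable functions $f_{i,S_{-i}}(Y)$ for which $\mathbb EU(f)=o(NP)$.

The proof is in Appendix B. The rule is the Bayes decision rule, and we do not claim that it has the form (4). At the same load and noise, Theorem 1 shows that every rule of degree at most $N^c$ errs on a fraction at least $Q(\alpha^{-1/2})-o(1)$ of the bits.

## V. CONCLUSION

A quadratic correction of the Hebbian couplings improves pattern stability when each neuron has $N-1$ pairwise synapses. When each neuron has $N^{1+\kappa}$ or more synapses of bounded order, and the couplings carry noise of relative size $N^{-c}$, no correction of degree up to $N^c$ does so to leading order in the range of Theorem 1. In this sense, the gain of the $J'$ model does not carry over to dense networks. To exceed the Hebbian error-free capacity in this setting, a procedure must use further information about the patterns, for example by replaying them, or perform a computation of higher degree.

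These results concern the stability of the stored bits. They do not determine the basins of attraction or the capacity for approximate retrieval, and they are not a lower bound against all polynomial-time algorithms. They also do not cover the original procedure of Ref. [4], which uses binary zero-temperature dreams and a long sequence of updates. Extending the bound to that procedure, and removing the synaptic noise, remain open.

## APPENDIX A: POLYNOMIAL APPROXIMATION OF THE UNLEARNING PROCEDURES

We prove Theorem 2. In each case we construct a blind rule of degree at most $N^c$ whose unstable bits are all counted in $U'$, and then apply Theorem 1. We work on the event $\max_I|J_I|\le N$, which holds w.o.p.

### 1. Thermal unlearning

Put $\Lambda=(P+\sigma^2)n/(2M^2)$. For $I\in\mathcal E\cup\{\emptyset\}$ and complex $z$, define
$$\mathcal Z_I(z)=e^{-\Lambda z^2}\,\mathbb E_S\big[S_I\,e^{zJ\cdot X(S)}\big]=\sum_{k\ge0}b_{I,k}z^k,$$
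where $S$ is uniform. Each $b_{I,k}$ is a polynomial of degree at most $k$ in $J$, and $\langle S_I\rangle_\gamma=\mathcal Z_I(\gamma)/\mathcal Z_\emptyset(\gamma)$.

*Second moment.* The elementary symmetric polynomials of $N$ signs satisfy
$$(k+1)e_{k+1}=e_1e_k-(N-k+1)e_{k-1}.$$
Hence $|e_p|\le C(|e_1|^p+N^{p/2})$, and so $|e_p|/M\le C(1+e_1^2/N)$. It follows that
$$\mathbb E\exp(a_0|e_p|/M)\le C\qquad\text{for some }a_0=a_0(p)>0. \tag{A1}$$

Fix two configurations $S,S'$. For $|z|\le12\gamma_0$, put
$$y=\big(zX(S)+\bar zX(S')\big)\cdot X/M.$$
Every fixed $L^q$ norm of $y$ is $O(\sqrt{N/M})$. By (A1), $\mathbb Ee^{2|y|}\le C$ if $\gamma_0$ is small.

For $p\ge4$, the third-order Taylor remainder of $\mathbb Ee^y$ is $O((N/M)^{3/2})=O(1/M)$. For $p=3$, the cubic term vanishes by parity, and the next remainder is $O((N/M)^2)=O(1/M)$. In both cases $|\mathbb Ey^2|^2=O(1/M)$, so
$$(\mathbb Ee^y)^P=\exp\big(\tfrac P2\,\mathbb Ey^2+O(1)\big),\qquad\mathbb Ey^2=\frac{(z^2+\bar z^2)n+2|z|^2e_p(SS')}{M^2}.$$
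Here $SS'$ is the coordinatewise product. The Gaussian noise contributes the factor $\exp(\sigma^2\mathbb Ey^2/2)$. The terms containing $n$ cancel against the normalization, which leaves
$$\mathbb E|\mathcal Z_I(z)|^2\le C\,\mathbb E_S\exp\big(2A|z|^2|e_p(S)|/M\big)\le C$$
for sufficiently small $\gamma_0(p,A)$.

Parseval's identity on $|z|=12\gamma_0$, Markov's inequality and a union bound over $I$ now give, with high probability,
$$|b_{I,k}|\le N^p(12\gamma_0)^{-k}\qquad\text{for all }I,k. \tag{A2}$$

*Lower bound on the denominator.* We use Cartan's estimate [20, Ch. I, Theorem 11]. Let $g$ be holomorphic on $|z|\le2eR$ with $g(0)=1$, and let $0<\eta<1$. Then
$$\log|g(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z'|=2eR}|g(z')|$$
for $|z|\le R$ outside a family of discs of total radius at most $4\eta R$.

Take $g=\mathcal Z_\emptyset$, $R=\gamma_0$ and $\eta=N^{-p-3}$. By (A2), the maximum is at most $2N^p$. Thus $\log\mathcal Z_\emptyset\ge-C\log^2N$ at some real point of $[-\gamma_0,\gamma_0]$ within $O(N^{-p-3})$ of $\gamma$. On this interval $\mathcal Z_\emptyset$ is positive, and its logarithmic derivative is bounded by $2\Lambda\gamma_0+\sum_I|J_I|\le N^{p+2}$. Therefore
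$$\mathcal Z_\emptyset(\gamma)\ge e^{-C\log^2N}. \tag{A3}$$

*Truncation.* Let $d=\lfloor N^c\rfloor$. In the identity
$$\mathcal Z_\emptyset(\gamma)\,h'_i(S)=\sum_{I\ni i}S_{I\setminus i}\big(J_I\mathcal Z_\emptyset(\gamma)-\epsilon\mathcal Z_I(\gamma)\big),$$
keep the terms $k<d$ of every series on the right. This defines a blind rule of degree at most $d$. By (A2), the truncation error is at most $N^C12^{-d}$, for all $i$ and $S$. By (A3), each unstable bit of this rule satisfies
$$\xi_i^\mu h_i'(\xi^\mu)\le N^C12^{-d}e^{C\log^2N}\le\tau.$$
This proves part (a). ∎

### 2. Iterated unlearning

The function $\tanh$ is holomorphic and bounded on $|\operatorname{Im}z|\le1$. Its Chebyshev series on $[-2\Gamma,2\Gamma]$, truncated at degree $q$, therefore has error at most $C\Gamma e^{-q/(5\Gamma)}$. With $q=\lceil\Gamma\log^{7/2}N\rceil$, this is at most $e^{-\log^3N}$.

Run the procedure with this polynomial in place of $\tanh$, using the same initial states and noise. A step multiplies the largest degree in $J$ by at most $pq$, and a coupling update multiplies it by at most $p$. The final fields form a randomized blind rule of degree at most
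$$(p^2q)^{KL}\le(\Gamma\log^4N)^{KL}\le N^c.$$

We compare the two runs on $\Omega$. Since $KL=o(\log N)$, all couplings in the exact run are at most $e^{o(\log^2N)}$ in absolute value. Let $E$ be the largest discrepancy so far in any state or coupling. While $E\le e^{-\frac12\log^3N}$, all arguments in the polynomial run stay in $[-2\Gamma,2\Gamma]$. One further step or update then leaves a discrepancy of at most
$$e^{o(\log^2N)}E+e^{-\log^3N}.$$
There are at most $2KL=o(\log N)$ such operations. By induction, $E\le e^{-(1-o(1))\log^3N}$ throughout. The final fields therefore differ by less than $\tau$, which proves part (b). ∎

## APPENDIX B: RULES OF UNRESTRICTED DEGREE

We prove Theorem 3 by comparing the recovery of one bit with the simultaneous recovery of many bits. Here $H$ denotes Shannon entropy.

### 1. An entropy inequality

Given $\xi^1_{-i}$, observing $Y$ is equivalent to observing $W+\sigma G+sv$. Here $s=\xi^1_i$, the vector $v=v_{(i,1)}$ is known, and $W$ contains the other patterns. Put
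$$\mathcal H=H(s\mid v,\ W+\sigma G+sv).$$
By symmetry, $\mathcal H$ does not depend on $i$. The Bayes rule errs with probability at most $\mathcal H/(2\log2)$, so it suffices to show $\mathcal H\to0$.

Choose three disjoint groups of $N'=\lfloor N/3\rfloor$ neurons. Fix a large integer $L_0$ and set $\ell=L_0M$. For each neuron in the first group, take $\ell$ copies of the pair $(s,v)$ at that neuron, built from independent fresh patterns $\zeta^k$. This gives $m=N'\ell$ pairs $(s_k,v_k)$. Put $T=\sum_ks_kv_k$. Then
$$m\mathcal H\le H(\mathbf s\mid\mathbf v,\ W+\sigma G+T)\le H(\mathbf s\mid\mathbf v,\ \sigma G+T)+NP\log2. \tag{B1}$$
The first inequality follows from the chain rule, by conditioning each $s_k$ on all the other signs. The second follows by revealing the patterns in $W$, whose entropy is at most $NP\log2$.

We show below that the last conditional entropy in (B1) is $o(m)$. It follows that $\limsup\mathcal H\le3\alpha\log2/L_0$. Since $L_0$ is arbitrary, this proves the theorem.

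### 2. Decoding without crosstalk

Fix a neuron $i$ in the first group. Retain only the synapses $\{i\}\cup I'\cup\{l\}$, where $I'$ is a $(p-2)$-subset of the second group and $l$ lies in the third. Only the $\ell$ copies at $i$ contribute to these synapses. For each $l$ we observe
$$\sum_{k=1}^{\ell}s_k\zeta^k_l\,\varphi_k+\sigma G_l\in\mathbb R^D,\qquad\varphi_k=(\zeta^k_{I'})_{I'},\qquad D=\binom{N'}{p-2}.$$
The $\varphi_k$ are independent, with identity covariance. Also, $N'D$ is of order $M$.

Fix $\varepsilon>0$. Consider a competing sign vector that differs from the true one on a set $\mathcal D$ of size at least $\varepsilon\ell$. By the Gaussian tail bound and independence over $l$, the probability that its likelihood is at least that of the true vector is at most $\mathbb E\,\Phi^{N'}$, where
$$\Phi=\mathbb E_{\iota}\exp\Big(-\frac1{2\sigma^2}\Big\|\sum_{k\in\mathcal D}\iota_k\varphi_k\Big\|^2\Big)=\mathbb E_g\prod_{k\in\mathcal D}\cos\frac{g\cdot\varphi_k}\sigma\ \in(0,1].$$
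The $\iota_k$ are independent uniform signs, and $g$ is standard Gaussian in $\mathbb R^D$. We bound $\Phi$ by a block argument of the type used by Halász [21].

Let $b=\lfloor\vartheta D\rfloor$ for a small fixed $\vartheta>0$. Examine the vectors indexed by $\mathcal D$ in order. Add a vector to the current block if its squared distance from the span of that block is at least $D/2$, and reject it otherwise. Start a new block whenever the current one has $b$ vectors.

A fresh vector has squared norm $D$, and its projection on the current span has mean squared norm at most $b$. Its conditional probability of rejection is therefore at most $2\vartheta$. The probability that at least half of the vectors are rejected is at most $(8\vartheta)^{|\mathcal D|/2}$. For small $\vartheta=\vartheta(\varepsilon)$, this is at most $8^{-\ell}$.

Otherwise there are at least $q=\lfloor\varepsilon\ell/(2b)\rfloor$ complete blocks. Within a block, each $g\cdot\varphi_k/\sigma$ is Gaussian given its predecessors, with conditional variance at least $D/(2\sigma^2)$. Its conditional density modulo $\pi$ is thus at most $C(1+\sigma/\sqrt D)$. Since $\int_0^\pi|\cos y|^q\,dy\le C/\sqrt q$, Hölder's inequality over $q$ blocks gives
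$$\Phi\le\Big[\frac{C(1+\sigma/\sqrt D)}{\sqrt q}\Big]^b.$$
The expression in brackets tends to zero, because $q$ is of order $N$, while $qD$ is of order $M$ and $\sigma^2=o(M)$. Since $bN'$ is of order $\ell$, we obtain $\Phi^{N'}\le8^{-\ell}$ for large $N$.

There are at most $2^\ell$ competitors. Maximum-likelihood decoding therefore makes at least $\varepsilon\ell$ errors with probability at most $2\cdot4^{-\ell}$. This holds at every neuron in the first group and for every $\varepsilon>0$, so the expected fraction of wrongly decoded signs tends to zero. Fano's inequality, applied to each sign, gives $H(\mathbf s\mid\mathbf v,\sigma G+T)=o(m)$. ∎
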